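# Unbiased noise is as harmful as bias: the exact condition for almost sure convergence of stochastic composite objective mirror descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic composite objective mirror descent (SCOMID) can be run with an arbitrary non-convex non-smooth regularizer. In this generality its descent inequality has an error term of order $\eta_t\sigma_t^2$, where $\eta_t$ is the stepsize and $\sigma_t^2$ is the mean squared gradient error. Such a term is natural for biased gradients, but one expects unbiased noise to average out. We prove that it does not. For non-increasing $\eta_t$ and $\sigma_t$, the function values converge almost surely on all problems if and only if $\sum_t\eta_t\sigma_t^2<\infty$. The condition remains necessary for the Euclidean distance, Gaussian noise and locally Lipschitz regularizers in the plane. We also give one problem in $\mathbb R^5$, with a convex quadratic loss, which the noiseless method solves globally. With Gaussian noise, for every fixed batch size, every non-increasing Robbins–Monro stepsize and every starting point, the iterates are almost surely bounded and have no Clarke stationary accumulation point. The proofs construct a regularizer that acts as a ratchet at all small scales.

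**Keywords** SCOMID · Almost sure convergence · Non-convex regularizer · Batch size · Ratchet effect

## 1 Introduction

We study the composite problem
$$\min_{x\in X}\{\Phi(x)=F(x)+R(x)\},\tag{1}$$
in which $X\subset\mathbb R^d$ is closed and convex, $F$ is smooth, and $R$ need be neither convex nor smooth. Given an estimate $g_t$ of $\nabla F(x_t)$ and a Bregman distance $B_{\psi_t}$, SCOMID [7] takes the step
$$x_{t+1}\in\arg\min_{x\in X}\{\eta_t\langle g_t,x\rangle+\eta_tR(x)+B_{\psi_t}(x,x_t)\}.\tag{2}$$

Liang, Xu, Zhang and Mandic [10] analysed (2) with no structural hypothesis on $R$ and none on the mean of $g_t$. They showed that $\Phi(x_t)$ converges almost surely (a.s.) when $\sum\eta_t<\infty$. For $\eta_t\asymp t^{-1/2-\epsilon}$, they bounded the smallest squared generalized projected gradient by $o(t^{2\epsilon})$. Neither result gives stationarity, since summable steps can stall and $t^{2\epsilon}$ grows. The obstacle is an error term $\eta_t\sigma^2$ where the analysis of smooth SGD has $\eta_t^2\sigma^2$.

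It is natural to blame the bias. With unbiased gradients, one sample per step suffices for convex and weakly convex problems [5, 8], and for bounded runs on locally Lipschitz definable problems [6]. For general $R$, the guarantees in [1, 15] use large or growing samples, and they leave open whether decaying stepsizes could do the same work.

The closest negative result is due to Daniilidis and Drusvyatskiy [4]. Their deterministic subgradient sequence has no stationary accumulation point, but it uses a chosen starting point and an adversarial selection from a large Clarke subdifferential. Under Gaussian noise, a proximal step almost surely leaves nothing to select. Further deterministic pathologies appear in [12] for path differentiable functions, a class on which bounded runs still have stationary accumulation points [3]. Table 1 summarizes the comparison.

**Table 1** Comparison with related results

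| Citation | Non-smooth term | Gradient estimate | Conclusion |
|---|---|---|---|
| [5, 8] | (Weakly) convex | Unbiased, fixed batch | Stationarity, with rates |
| [6] | Locally Lipschitz, definable | Unbiased, fixed batch | Stationarity of bounded runs a.s. |
| [1, 15] | Lower semicontinuous | Large or growing sample | Stationarity |
| [10] | General | Biased | Values converge a.s. if $\sum\eta_t<\infty$ |
| [4] | Lipschitz | Adversarial subgradient | Failure from a chosen start |
| Corollary 1 | General | Biased or unbiased | Values always converge a.s. iff $\sum\eta_t\sigma_t^2<\infty$ |
| Theorem 3 | Locally Lipschitz | Gaussian, fixed batch | Failure a.s. from every start |

The contributions are as follows.

- We determine the exact condition for almost sure convergence of the function values. When it fails, unbiased noise can drive a coercive objective to infinity at the rate $\sum_{t<n}\eta_t\sigma_t^2$, which is the fastest rate that any bias could achieve.
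- We show that growing batches $b_t\uparrow\infty$ are not enough. For every non-zero centred sub-Gaussian noise law in the plane, the exact requirement is $\sum\eta_t/b_t<\infty$.
- We construct a single problem on which arbitrarily small Gaussian noise keeps the iterates away from the stationary set, simultaneously for all standard decaying stepsizes.

The regularizer has asymmetric teeth in one coordinate $s$. They turn noise into drift when their spacing is comparable to the length of a noisy step. The spacing shrinks with a second coordinate $y$, whose own fluctuations keep it at the right scale as the stepsize decays. The ratchet idea comes from Brownian motors [11], and the use of a corrector comes from the perturbed test function method [9].

## 2 Preliminaries

### 2.1 Notations

- $\mathcal F_t$ is the $\sigma$-algebra of everything drawn before $g_t$. Ties in (2) are broken in any measurable way.
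- The *Euclidean case* is $X=\mathbb R^d$ and $\psi_t=\|\cdot\|^2/2$. Then $x_{t+1}$ minimizes $\eta_tR(x)+\frac12\|x-\bar x_t\|^2$, where $\bar x_t=x_t-\eta_tg_t$.
- We write $r_t=\eta_t\sigma_t$ and $a_t=r_t^{2/3}$, and we fix $\epsilon_0=10^{-3}$.

### 2.2 Convergence criterion

Let $\partial$ and $\partial_C$ be the limiting and Clarke subdifferentials. A point is *stationary* if $0\in\partial\Phi(x)$, and *Clarke stationary* under the weaker condition $0\in\partial_C\Phi(x)$. The criterion in [10] is $G_\eta(x_t,x_t^+)=(x_t-x_t^+)/\eta$, where $x_t^+$ is the step (2) with the exact gradient and stepsize $\eta$.

Such residuals need not vanish along noisy iterates even for convex problems [16, Example 1]. A counterexample should therefore not depend on the criterion. If $R$ does not involve a block $z$ of the variables, then $\nabla_zF$ is the $z$-block of every Clarke subgradient and, in the Euclidean case, of every $G_\eta$. We will bound this continuous quantity from below.

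### 2.3 Definitions and lemmas

**Lemma 1** ([13]) *Let $Y_t,A_t,B_t,\gamma_t$ be non-negative and adapted, with $\mathbb E[Y_{t+1}|\mathcal F_t]\le(1+\gamma_t)Y_t-A_t+B_t$. If $\sum(\gamma_t+B_t)<\infty$ a.s., then a.s. $Y_t$ converges and $\sum A_t<\infty$.*

**Definition 1** A sequence $(D_t)$ is *negligible* if $D_t$ is $\mathcal F_{t+1}$-measurable and, for some constant $C$,
$$\mathbb E[D_t|\mathcal F_{t-1}]=0,\qquad \mathbb E\big[\exp(D_t^2/(Ca_t)^2)\,\big|\,\mathcal F_{t-1}\big]\le2 .$$
Finite sums of negligible sequences are negligible.

**Lemma 2** *Let $r_t$ be non-increasing, $(D_t)$ negligible and $\varepsilon>0$. Put*
$$Z_m=\sup_{n\ge m}\Big(\Big|\sum_{t=m}^{n-1}D_t\Big|-\varepsilon\sum_{t=m}^{n-1}r_t\Big).$$
*There is $c=c(\varepsilon,C)>0$ such that*
$$\mathbb P(Z_m>\lambda)\le4\exp(-c\lambda r_m^{-1/3})\qquad(\lambda>0).\tag{3}$$
*In particular, $Z_m\to0$ a.s. if $r_t\log^3t\to0$.*

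*Proof* By [14, Proposition 2.5.2], the conditions of Definition 1 give $\mathbb E[e^{\theta D_t}|\mathcal F_{t-1}]\le e^{C'\theta^2a_t^2}$ for all real $\theta$. Also $a_t^2\le r_m^{1/3}r_t$ for $t\ge m$. Take $\theta=\pm\varepsilon/(C'r_m^{1/3})$. If the sums run over one parity class of $t$, then $\exp(\theta\sum D_t-|\theta|\varepsilon\sum r_t)$ is a supermartingale. The maximal inequality for these four supermartingales gives (3). The last claim follows from the Borel–Cantelli lemma. $\square$

**Definition 2** For $\beta\in[0,1]$, let $E_\beta$ be the real line with the intervals $(-\beta/2,\beta/2)$ and $(\pi/2-\beta,\pi/2+\beta)$, and all their $2\pi$-translates, removed. Let $h_\beta=\operatorname{dist}(\cdot,E_\beta)$, let $P_\beta$ be a nearest point map onto $E_\beta$, and put $J_\beta(w)=P_\beta(w)-w$.

The gaps are disjoint, $0\le h_\beta\le\beta$, and $h_\beta(w)$ is $1$-Lipschitz in each of $w$ and $\beta$. If $w$ and $w'$ lie in the same component of $\mathbb R\setminus\frac\pi2\mathbb Z$, then
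$$|J_\beta(w)-J_{\beta'}(w')|\le|w-w'|+|\beta-\beta'|.\tag{4}$$

The next lemma is the source of the drift: the second of two consecutive noisy projections has a preferred direction.

**Lemma 3** *There is a smooth function $I$ on $[0,1]$, with $0<I(\beta)\le\beta$ for $\beta>0$, such that for independent standard normal $\xi,\xi'$,*
$$\mathbb E\,J_\beta\big(P_\beta(w+k\xi)+k\xi'\big)=I(\beta)e^{-k^2/2}+O(e^{-k^2}),\tag{5}$$
*uniformly in $w\in\mathbb R$, $\beta\in[0,1]$ and $k\ge1$.*

*Proof* Let $\hat J_n$ be the Fourier coefficients of $J_\beta$. Since $J_\beta$ is odd about the centre of each gap, $\hat J_0=0$. Hence
$$\mathbb EJ_\beta(s+k\xi')=2e^{-k^2/2}\operatorname{Re}(\hat J_1e^{is})+O(e^{-2k^2}).$$
Modulo $2\pi$, the variable $w+k\xi$ has density $1/(2\pi)+O(e^{-k^2/2})$. So (5) holds with $I=2\operatorname{Re}(\hat J_1m_1)$, where $m_1=\frac1{2\pi}\int_0^{2\pi}e^{iP_\beta(w)}dw$.

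Put $A(\ell)=\ell-\sin\ell$ and $B(\ell)=\sin\ell-\ell\cos\ell$. Over a gap with centre $w_0$ and half-width $\ell$,
$$\int J_\beta(w)e^{-iw}dw=-2ie^{-iw_0}A(\ell),\qquad\int\big(e^{iP_\beta(w)}-e^{iw}\big)dw=-2e^{iw_0}B(\ell).$$
Therefore $\hat J_1=-\frac i\pi\big(A(\beta/2)-iA(\beta)\big)$ and $m_1=-\frac1\pi\big(B(\beta/2)+iB(\beta)\big)$, which gives
$$I(\beta)=\frac2{\pi^2}\big(A(\beta)B(\beta/2)-A(\beta/2)B(\beta)\big).$$
The ratio $B'/A'=\ell\cot(\ell/2)$ is strictly decreasing on $(0,1]$. Since $B/A$ is its $A'$-weighted mean over $(0,\ell)$, it is strictly decreasing too. Thus $I(\beta)>0$ for $\beta>0$. The upper bound follows from $A(\beta)\le\beta$ and $B\le1$. $\square$

**Definition 3** For an integer $j\ge0$ and $e^{-(j+1)/100}<|y|\le e^{-j/100}$, put
$$N(y)=\lceil e^{3j/200}\rceil,\qquad\beta(y)=\sin^2(100\pi\log|y|).$$
For $y=0$ and $|y|>1$, put $N(y)=1$ and $\beta(y)=0$. A function $U$ on $[0,\infty)$ is *admissible* if $U(0)=0$, $U(y)/y^{3/2}$ is positive and non-decreasing, and $U(y)/y^3$ is non-increasing. The *ratchet regularizer* is
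$$R_U(s,y)=U(|y|)\big(1+\epsilon_0H(s,y)\big),\qquad H(s,y)=h_{\beta(y)}\big(N(y)s\big).$$

For $0<|y|\le1$ we have
$$0.98\le N(y)|y|^{3/2}\le1+|y|^{3/2},\qquad|y\beta'(y)|\le100\pi .\tag{6}$$
The function $H$ is $2\pi$-periodic in $s$. It is continuous for $y\ne0$, because $\beta$ vanishes wherever $N$ jumps. Admissibility gives $\frac32U\le yU'\le3U$ almost everywhere. Since $100\pi\epsilon_0<1/3$, for each $s$ and almost every $y$,
$$U(|y|)\le y\,\partial_yR_U(s,y)\le4U(|y|).\tag{7}$$
By (6), $R_U$ is also $2\epsilon_0U(1)$-Lipschitz in $s$. Hence it is locally Lipschitz on $\mathbb R^2$.

**Lemma 4** *Let $\eta>0$.*

*(a) If $y$ minimizes $\eta R_U(s,\cdot)+\frac12(\cdot-\bar y)^2$, then*
$$\bar y-y=\gamma\,\eta\,U(|y|)/y\quad\text{for some }\gamma\in[1,4],\tag{8}$$
*with right side $0$ when $y=0$. The same holds if $\epsilon_0$ is replaced by any number in $[0,\epsilon_0]$.*

*(b) Let $\phi(\kappa)=\kappa^2/2$ on $\mathbb R$, or $\phi(\kappa)=\varrho(1-\cos\kappa)$ on $[-\pi,\pi]$ with $\varrho\in[\frac12,2]$. Let $\kappa$ minimize $\eta R_U(\bar s+\kappa,y)+\phi(\kappa)$. Then, with $\beta,N,U$ evaluated at $|y|$,*
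$$|\kappa|\le\min\{\beta/N,\;4\epsilon_0\eta UN\},\tag{9}$$
$$\epsilon_0\eta UN^2>2\ \Longrightarrow\ N(\bar s+\kappa)\text{ is a nearest point of }E_\beta\text{ to }N\bar s .\tag{10}$$

*Proof* Part (a) is the first-order optimality condition combined with (7).

In (b), $\phi$ increases strictly with $|\kappa|$, and $\kappa/4\le\phi'(\kappa)\le2\kappa$ on $[0,1]$. Put $\ell=h_\beta(N\bar s)/N\le\beta/N$. Comparison with the nearest zero of $H(\cdot,y)$ gives
$$\epsilon_0\eta U\,H(\bar s+\kappa,y)\le\phi(\ell)-\phi(|\kappa|).$$
Hence $|\kappa|\le\ell$. First-order optimality gives $\phi'(|\kappa|)\le\epsilon_0\eta UN$, and (9) follows.

The left side of the last display is at least $\epsilon_0\eta UN(\ell-|\kappa|)$, and the right side is at most $2(\ell-|\kappa|)/N$. If $\epsilon_0\eta UN^2>2$, this forces $|\kappa|=\ell$ and $H(\bar s+\kappa,y)=0$. $\square$

## 3 Drift analysis of the ratchet

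We treat a general process, so that $s$ can later be either a coordinate or an angle.

**Assumption 1** The sequence $r_t>0$ is non-increasing with limit $0$, $U$ is admissible, and $(s_t,y_t)$ is adapted. There are constants $\Lambda,K,t_0$ such that the following hold for $t\ge t_0$.

- (a) $\eta_tU(a_t)=\Lambda r_t^2$, and $\eta_tU(y)\le y^2/2$ for all $y\ge a_t$.
- (b) $\bar s_t=s_t+r_t(\xi_t+e_t)$ and $\bar y_t=y_t+r_t\zeta_t$, where $\xi_t,\zeta_t$ are $\mathcal F_{t+1}$-measurable and $e_t$ is arbitrary. Given $\mathcal F_t$, $\xi_t$ is standard normal, while $\zeta_t$ has mean $0$, variance $1$ and $\mathbb E[e^{\zeta_t^2/K^2}|\mathcal F_t]\le2$.
- (c) Relation (8) holds for $(\eta,\bar y,y)=(\eta_t,\bar y_t,y_{t+1})$.

The variables $\xi_t$ and $\zeta_t$ may be dependent. Put $\kappa_t=s_{t+1}-\bar s_t$. We call step $t$ *regular* if (9) and (10) hold for $(\eta,\bar s,\kappa,y)=(\eta_t,\bar s_t,\kappa_t,y_{t+1})$. In this section $C$ depends only on $\Lambda$ and $K$, and "large $t$" refers to a deterministic threshold.

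Define the rescaled height and the rescaled inward pull by
$$q_t=|y_{t+1}|/a_t,\qquad\rho_t=|\bar y_t-y_{t+1}|/a_t^2 .$$
Then $|\bar y_t|/a_t=q_t+a_t\rho_t$. The ratio $U(a_tq)/U(a_t)$ lies between $q^{3/2}$ and $q^3$, and $r_t^2=a_t^3$. Hence (8) gives
$$\rho_t\ge\Lambda\min\{q_t^{1/2},q_t^2\},\qquad\rho_t\le4\Lambda\ \text{ if }q_t\le1.\tag{11}$$
At a regular step, (6), (8) and (9) give
$$|\kappa_t|/r_t\le2\beta(y_{t+1})q_t^{3/2},\qquad q_t^{1/2}|\kappa_t|/r_t\le\rho_t/100 .\tag{12}$$
If $0<q_t\le1$ and $a_t\le1$, then $\epsilon_0\eta_tUN^2\ge0.96\,\epsilon_0\Lambda$ at $y_{t+1}$. We always take $\Lambda\ge3000$, so that (10) makes such a regular step an exact projection.

For $0<a\le1/20$ and $0<q\le1$, define
$$v_a(q)=I(\beta(aq))\,e^{-0.6q^{-3}}-e^{-0.9q^{-3}},\qquad v_a(0)=0 .$$
We have $|v_a|\le1$. By (6), $v_a'$ and $a\,\partial_av_a$ are bounded by absolute constants. The next lemma shows that $v_a$ bounds the mean rescaled displacement from below. Since $v_a$ changes sign, the lemma also supplies a corrector.

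**Lemma 5** *There are absolute constants $q_0\in(0,1/3)$, $c_0\in(0,1]$ and $C_0$ with the following properties for all $a\le1/20$.*

*(a) If $0<q\le3q_0$, $k=a^{3/2}N(aq)$ and $\beta=\beta(aq)$, then $k\ge1$ and the expectation in (5) is at least $k\,v_a(q)$.*

*(b) There are $\delta=\delta(\Lambda)\in(0,1]$ and smooth odd functions $f_a$ such that*
$$v_a(q)-f_a'(q)+2\rho f_a(q)\ge\delta/2\qquad(0\le q\le q_0,\ \ \Lambda q^2\le\rho\le4\Lambda).\tag{13}$$
*Moreover, $f_a(q)\ge c_0q^{-1/2}$ for $q\ge q_0$, and $f_a(q)=q^{-1/2}$ for $q\ge2q_0$. Finally, $|f_a|,|f_a'|\le C_0$ and $|f_a''|,|a\,\partial_af_a|\le C$.*

*Proof* By (6), $0.96\le k^2q^3\le1.05$. So (a) follows from Lemma 3 when $q_0$ is small.

Let $V_a(q)=\int_0^qv_a$. On the logarithmic scale, $[e^{-1/100}q,q]$ is a full period of $\beta(a\,\cdot)$. The integral of $I(\beta(a\,\cdot))$ over this interval is therefore at least $c'q$, with $c'>0$ absolute. After decreasing $q_0$,
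$$V_a(q)\ge q\big(c'e^{-0.7q^{-3}}-e^{-0.9q^{-3}}\big)\ge e^{-0.8q^{-3}}\qquad(0<q\le3q_0).\tag{14}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,q_0]$ and $0$ on $[2q_0,\infty)$. Put $q_*=\min\{q_0/2,1/(16\Lambda)\}$ and $\varphi(q)=q\chi(q_0q/q_*)$. Define
$$f_a(q)=\chi(q)V_a(q)+(1-\chi(q))q^{-1/2}-\delta\varphi(q)\qquad(q\ge0),$$
and extend it to an odd function.

On $[0,q_0]$, the left side of (13) equals $2\rho V_a+\delta(\varphi'-2\rho\varphi)$. On $[0,q_*]$ this is at least $\delta(1-8\Lambda q_*)\ge\delta/2$. On $[q_*,q_0]$, the first term is at least $2\Lambda q_*^2e^{-0.8q_*^{-3}}$, so (13) holds for small $\delta$.

The remaining claims follow from (14) and the bounds on $v_a$. Here we use that $\varphi$ vanishes for $q\ge q_0$, and that $\varphi$ and $\varphi'$ are bounded independently of $\Lambda$. $\square$

Keep this $\chi$, and define
$$\Psi_a(y)=-2a^{1/2}\int_0^{|y|/a}f_a(q)\,dq,\qquad\Delta_t=\chi(q_t)\Big(\frac{\kappa_t}{r_t}-v_{a_t}(q_t)\Big).$$
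By (12), $|\Delta_t|\le4$ at regular steps. We have $\Psi_a(y)+4|y|^{1/2}=-2a^{1/2}\int_0^{|y|/a}(f_a(q)-q^{-1/2})\,dq$, and this integrand vanishes for $q\ge2q_0$. Consequently, for all $y$,
$$\big|\Psi_a(y)+4|y|^{1/2}\big|\le Ca^{1/2},\qquad|\partial_a\Psi_a(y)|\le Ca^{-1/2}.\tag{15}$$
From now on we assume that $\Lambda$ is at least the absolute constant
$$\Lambda_0=\max\{3000,\ (C_0+7)/(c_0q_0^{3/2})\}.$$

**Lemma 6** *There is a negligible sequence $(D_t)$ such that, at every regular step with $t$ large,*
$$\kappa_t+\Psi_{a_t}(y_{t+1})-\Psi_{a_t}(y_t)\ge r_t(\delta/4+\Delta_t)+D_t .$$

*Proof* We drop the index $t$ from $a,r,q,\rho$. Since $\Psi_a''(y)=-(2/r)f_a'(y/a)$ and $|\Psi_a'''|\le Ca^{-5/2}$, Taylor's formula gives
$$\Psi_a(\bar y_t)-\Psi_a(y_t)\ge-rf_a'(y_t/a)-Cra^{1/2}+D_t^0,$$
where $D_t^0=\Psi_a(\bar y_t)-\mathbb E[\Psi_a(\bar y_t)|\mathcal F_t]$. Since $|\Psi_a'|\le2C_0a^{-1/2}$, we have $|D_t^0|\le2C_0a(1+|\zeta_t|)$. So $(D_t^0)$ is negligible.

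Next, $\Psi_a(y_{t+1})-\Psi_a(\bar y_t)=2r\rho\bar f$, where $\bar f$ is the mean of $f_a$ over $[q,q+a\rho]$. We claim that
$$Q:=\kappa_t/r+2\rho\bar f-f_a'(y_t/a)-\Delta_t\ge\delta/2-Ca^{1/2}(1+|\zeta_t|).\tag{16}$$

Suppose first that $q\le q_0$. By (11), $|\bar f-f_a(q)|\le Ca$ and $\big||y_t|/a-q\big|\le4\Lambda a+a^{1/2}|\zeta_t|$. Since $\chi(q)=1$ and $f_a'$ is even, (16) follows from (13).

Now suppose that $q>q_0$. Then $\eta_tU(|y_{t+1}|)\le y_{t+1}^2/2$ for large $t$. For $q\ge1$ this is Assumption 1(a). For $q<1$ it holds because $\eta_tU(|y_{t+1}|)/y_{t+1}^2\le\Lambda a/q_0^2$. Hence (8) gives $q+a\rho\le3q$.

If $q\ge2q_0$, then $\bar f\ge(3q)^{-1/2}$, and the second bound in (12) gives $\kappa_t/r+2\rho\bar f\ge\rho q^{-1/2}$. If $q<2q_0$, then $\bar f\ge c_0(3q)^{-1/2}$, and the first bound gives $\kappa_t/r+2\rho\bar f\ge c_0\rho q^{-1/2}-2$. In both cases (11) yields
$$Q\ge c_0\Lambda q_0^{3/2}-2-C_0-4\ge1 .$$

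This proves (16). The lemma follows with $D_t=D_t^0-Cra^{1/2}\big(|\zeta_t|-\mathbb E[|\zeta_t|\mid\mathcal F_t]\big)$. $\square$

**Lemma 7** *There are $\theta=\theta(\Lambda)\in(0,1]$ and a negligible sequence $(D_t')$ with the following property. If $t$ is large and steps $t-1$ and $t$ are regular, then*
$$r_t\Delta_t\ge-\delta r_t/8-8r_t\mathbf 1_{\mathcal B_t}+D_t',\qquad\mathcal B_t=\{|e_{t-1}|+|e_t|+r_{t-1}/r_t-1>\theta\}.$$

*Proof* We compare the two steps with the ideal steps of Lemma 3. Fix a small $\lambda\in(0,q_0)$. The quantities
$$p=|y_{t-1}|/a_t,\qquad\beta=\beta(y_{t-1}),\qquad N=N(y_{t-1}),\qquad k=r_tN$$
are $\mathcal F_{t-1}$-measurable. On the event $\mathcal A_t=\{\lambda\le p\le3q_0,\ \beta\ge\lambda\}$, put
$$w_1=Ns_{t-1}+k\xi_{t-1},\qquad w_2=P_\beta(w_1)+k\xi_t,\qquad\tilde\Delta_t=\chi(p)\Big(\frac{J_\beta(w_2)}k-v_{a_t}(p)\Big).$$
Off $\mathcal A_t$, put $\tilde\Delta_t=0$. Then $|\tilde\Delta_t|\le4$, and $\mathbb E[\tilde\Delta_t|\mathcal F_{t-1}]\ge0$ by Lemma 5(a).

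Let $\mathcal G_t$ be the event that $|\xi_{t-1}|,|\zeta_{t-1}|,|\zeta_t|\le1/\lambda$ and that, if $\mathcal A_t$ occurs, both $w_1$ and $w_2$ are at distance at least $\lambda$ from $\frac\pi2\mathbb Z$. Since $k\ge1$ on $\mathcal A_t$, the conditional densities of $w_1,w_2$ modulo $2\pi$ are bounded. So $\mathbb P(\mathcal G_t^c|\mathcal F_{t-1})\le C_1\lambda$, with $C_1$ absolute.

We claim that, for $\theta$ small and $t$ large in terms of $\lambda$,
$$\Delta_t\ge\tilde\Delta_t-8\lambda\qquad\text{on }\mathcal G_t\setminus\mathcal B_t.\tag{17}$$
In proving this, the $O$ and $o$ bounds are deterministic and may depend on $\lambda$.

If $\min\{p,q_t\}\ge2q_0$, then $\Delta_t=\tilde\Delta_t=0$. Otherwise $|y_t|,|y_{t+1}|\le a_t$. Indeed, when $p<2q_0$, the noise moves $y$ by $O(r_t)=o(a_t)$ and (8) only decreases $|y|$. When $q_t<2q_0$, (11) gives $|y_t-y_{t+1}|=O(r_t)$.

Applying (11) at both steps now shows that $y_{t-1},y_t,y_{t+1}$ lie in an interval of length $o(a_t)$. Thus $q_t=p+o(1)$. If $p\ge\lambda$, then by (6) the function $\beta(\cdot)$ varies by $o(1)$ on that interval.

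Off $\mathcal A_t$ we therefore have $q_t\le2\lambda$ or $\beta(y_{t+1})\le2\lambda$. By (12) and the definition of $v_a$, we have $\Delta_t\ge-4\beta(y_{t+1})q_t\ge-8\lambda$, as required.

On $\mathcal A_t$, the function $\beta(\cdot)$ has no zero on the interval, so $N(y_t)=N(y_{t+1})=N$. Also $1\le k\le2\lambda^{-3/2}$, and both steps are exact projections. Starting from $N\bar s_{t-1}=w_1+O(\theta)$ and using (4) twice, we obtain
$$N\bar s_t=w_2+O(\theta)+o(1),\qquad N\kappa_t=J_\beta(w_2)+O(\theta)+o(1).$$
Since $\chi$ and $v_a$ are uniformly Lipschitz, $\Delta_t=\tilde\Delta_t+O(\theta)+o(1)$. This proves (17).

Put $Y_t=\tilde\Delta_t-8\cdot\mathbf 1_{\mathcal G_t^c}$. Then $\Delta_t\ge Y_t-8\lambda-8\cdot\mathbf 1_{\mathcal B_t}$ and $\mathbb E[Y_t|\mathcal F_{t-1}]\ge-8C_1\lambda$. Choose $\lambda$ with $8(1+C_1)\lambda\le\delta/8$, and set $D_t'=r_t(Y_t-\mathbb E[Y_t|\mathcal F_{t-1}])$. $\square$

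**Proposition 1** *Let Assumption 1 hold with $\Lambda\ge\Lambda_0$. There are constants $c,C>0$, an index $t_*$, and random variables $Z_m\ge0$ satisfying (3), such that*
$$s_n-s_m\ge\sum_{t=m}^{n-1}r_t(c-C|e_t|)-4|y_m|^{1/2}-Ca_m^{1/2}-Z_m\tag{18}$$
*whenever $t_*\le m\le n$ and steps $m-1,\dots,n-1$ are regular. The constants $c,C$ depend only on $\Lambda,K$. The index $t_*$ depends only on $\Lambda,K,t_0$ and $(r_t)$.*

*Proof* We have $s_{t+1}-s_t=r_t\xi_t+r_te_t+\kappa_t$. Bound $\kappa_t$ by Lemmas 6 and 7 and sum over $t$. By (15) and the monotonicity of $a_t$,
$$\sum_{t=m}^{n-1}\big(\Psi_{a_t}(y_{t+1})-\Psi_{a_t}(y_t)\big)\le4|y_m|^{1/2}+Ca_m^{1/2}.$$
For $t>m$,
$$\theta\,r_t\mathbf 1_{\mathcal B_t}\le r_{t-1}|e_{t-1}|+r_t|e_t|+r_{t-1}-r_t .$$
For $t=m$ we use $r_m\le a_m^{1/2}$. What remains is $\frac\delta8\sum r_t$ and the sum of the negligible sequence $r_t\xi_t+D_t+D_t'$. Lemma 2 with $\varepsilon=\delta/16$ gives (18). $\square$

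## 4 Almost sure convergence analysis

**Assumption 2** Problem (1) and iteration (2) satisfy the following conditions.

- (a) $R$ is lower semicontinuous, $\Phi\ge\Phi^*>-\infty$, and $\Phi(x_1)<\infty$ with $x_1\in X$.
- (b) $\nabla F$ is $L$-Lipschitz, and each $\psi_t$ is differentiable and $\mu$-strongly convex.
- (c) $\mathbb E[\|g_t-\nabla F(x_t)\|^2|\mathcal F_t]\le\alpha_t(\Phi(x_t)-\Phi^*)+\sigma_t^2$, with $\alpha_t\ge0$.

This is the setting of [10] with a time-dependent noise level. The following sufficient condition comes from the descent arguments of [10, 15] and is included for completeness.

**Theorem 1** *Let Assumption 2 hold, with $\eta_t\le\mu/(8L)$ and $\sum\eta_t(\alpha_t+\sigma_t^2)<\infty$. Then $\Phi(x_t)$ converges a.s. If also $X=\mathbb R^d$ and the maps $\nabla\psi_t$ are uniformly Lipschitz, then $\sum\eta_t\operatorname{dist}(0,\partial\Phi(x_{t+1}))^2<\infty$ a.s.*

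*Proof* Compare $x_{t+1}$ with $x_t$ in (2). Smoothness and Young's inequality give
$$\Phi(x_{t+1})\le\Phi(x_t)-\frac\mu{8\eta_t}\|x_{t+1}-x_t\|^2+\frac{\eta_t}\mu\|g_t-\nabla F(x_t)\|^2.\tag{19}$$
By Lemma 1, a.s. $\Phi(x_t)$ converges and $\sum\|x_{t+1}-x_t\|^2/\eta_t<\infty$. Lemma 1 applied to partial sums then gives $\sum\eta_t\|g_t-\nabla F(x_t)\|^2<\infty$. Under the extra hypotheses, optimality in (2) bounds $\operatorname{dist}(0,\partial\Phi(x_{t+1}))$ by $\|g_t-\nabla F(x_t)\|+O(\|x_{t+1}-x_t\|/\eta_t)$. $\square$

Our first main result shows that unbiased noise can realize a constant fraction of the error term in (19), accumulated over the whole run.

**Theorem 2** *Let $\eta_t$ and $\sigma_t$ be positive and non-increasing, with $\eta_t\sigma_t\to0$ and $\Gamma_n:=\sum_{t<n}\eta_t\sigma_t^2\to\infty$. Let $\omega_t=(\omega_t^1,\omega_t^2)$ be independent random vectors whose coordinates have mean $0$, variance $1$ and $\mathbb E\exp((\omega_t^i/K)^2)\le2$. Suppose that $\omega_t^1$ converges in law to a standard normal variable.*

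*For all $L,\varepsilon>0$ there are an $L$-smooth $F\ge0$ and a locally Lipschitz $R\ge0$ on $\mathbb R^2$, with $\Phi$ coercive and $\Phi(0)=0$, such that Euclidean SCOMID with $x_1=0$ and $g_t=\nabla F(x_t)-\sigma_t\omega_t$ satisfies*
$$\mathbb P\Big(\liminf_{n\to\infty}\Phi(x_n)/\Gamma_n\ge c_K\Big)\ge1-\varepsilon .$$
*The constant $c_K>0$ depends only on $K$.*

*Proof* **The regularizer.** Choose $t_0$ with $\Lambda_0a_{t_0}\le1/2$. Put $U(a_t)=\Lambda_0\eta_t\sigma_t^2$ for $t\ge t_0$. This is consistent, since $a_t=a_{t+1}$ forces $\eta_t=\eta_{t+1}$ and $\sigma_t=\sigma_{t+1}$. Interpolate by power functions between consecutive nodes, and put $U(y)=\Lambda_0\sigma_{t_0}y^{3/2}$ for $y\ge a_{t_0}$. Since
$$U(a_t)/a_t^{3/2}=\Lambda_0\sigma_t,\qquad U(a_t)/a_t^3=\Lambda_0/\eta_t,$$
the function $U$ is admissible. For $a_t\le y\le a_{t_0}$ we have $\eta_tU(y)/y^2\le\Lambda_0y\le1/2$, and $U(y)/y^2$ decreases beyond $a_{t_0}$. So Assumption 1(a) holds with $\Lambda=\Lambda_0$.

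Take $R=R_U$ and $F(s,y)=W(s)$, where $W$ will be chosen with $|W'|\le\sigma_1$.

**The drift.** On an enlarged probability space, quantile coupling gives standard normal variables $\xi_t$ such that the pairs $(\omega_t,\xi_t)$ are independent and $\mathbb E|\omega_t^1-\xi_t|\to0$. By Lemma 4, every step is regular and Assumption 1 holds with
$$\zeta_t=\omega_t^2,\qquad e_t=\omega_t^1-\xi_t-W'(s_t)/\sigma_t .$$
Let $c,C,t_*$ be given by Proposition 1. Fix $m\ge t_*$ such that $C\,\mathbb E|\omega_t^1-\xi_t|\le c/8$ for $t\ge m$. Apply Lemma 2, with parameter $c/8$, to the centred version of $Cr_t|\omega_t^1-\xi_t|$, and call the resulting supremum $Z_m'$. Then (18) gives, for all $n\ge m$,
$$s_n\ge\sum_{t=m}^{n-1}r_t\Big(\frac{3c}4-\frac{C|W'(s_t)|}{\sigma_t}\Big)-\Xi,\tag{20}$$
where $\Xi=|s_m|+4|y_m|^{1/2}+Ca_m^{1/2}+Z_m+Z_m'$.

By Lemma 4, $|s_m|\le\sum_{t<m}(r_t|\omega_t^1|+\eta_t\sigma_1+1)$ and $|y_m|\le\sum_{t<m}r_t|\omega_t^2|$. Together with (3), this bounds the tail of $\Xi$ uniformly in $W$. Put $S_n=\sum_{t<n}r_t$, and note that $S_n\ge\Gamma_n/\sigma_1\to\infty$. There is $M$, independent of $W$, such that the event $\mathcal E=\{\Xi+cS_m\le M\}$ has probability at least $1-\varepsilon$.

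**The loss.** Let $\varsigma=\sigma_t$ on $[S_t,S_{t+1})$. This function is non-increasing, and $\int_0^{S_n}\varsigma=\Gamma_n$. Put $c_1=\min\{1,c/(4C)\}$ and $\ell=\sigma_1/L$. Let $W$ be even, with $W(0)=0$ and
$$W'(s)=\frac{c_1}\ell\int_s^{s+\ell}\varsigma(4\tau/c)\,\mathbf 1\{\tau\ge M+\ell\}\,d\tau\qquad(s\ge0).$$
Then $W'$ is $L$-Lipschitz, vanishes on $[-M,M]$, and satisfies $0\le W'(s)\le c_1\varsigma(4s/c)$ for $s\ge0$. By Fubini's theorem,
$$W(cS_n/4)\ge(c_1c/4)\Gamma_n-O(1).\tag{21}$$
In particular, $\Phi$ is coercive.

On $\mathcal E$ we prove by induction on $n\ge m$ that
$$s_n\ge cS_n/2-M\qquad\text{and}\qquad|W'(s_n)|\le c_1\sigma_n .$$
The first inequality follows from (20) and the second inequality at earlier times. If $s_n\le M$, the first inequality gives $|s_n|\le M$, so $W'(s_n)=0$. If $s_n>M$, it gives $4s_n/c\ge S_n$, so $0\le W'(s_n)\le c_1\sigma_n$. This closes the induction.

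Hence $s_n\ge cS_n/4$ for large $n$ on $\mathcal E$, and (21) proves the theorem with $c_K=c_1c/4$. $\square$

**Corollary 1** *Let $\mu=1$ and $L>0$. Let $\eta_t\le1/(8L)$ and $\sigma_t$ be positive and non-increasing. The following are equivalent.*

1. *$\sum\eta_t\sigma_t^2<\infty$.*
2. *$\Phi(x_t)$ has a finite limit a.s. for every instance of Assumption 2 with $\alpha_t=0$.*
3. *The same holds for all Euclidean instances on $\mathbb R^2$ with unbiased isotropic Gaussian noise, locally Lipschitz $R$ and coercive $\Phi$.*

*Proof* Theorem 1 shows that 1 implies 2, and 2 implies 3. Suppose that 1 fails. If $\eta_t\sigma_t\to0$, apply Theorem 2 with Gaussian $\omega_t$ and noise level $\sigma_t/\sqrt2$. Otherwise take $F=L\|x\|^2/2$ and $R=0$. The conditional density of $\Phi(x_{t+1})$ given $\mathcal F_t$ is then uniformly bounded, so $\Phi(x_{t+1})-\Phi(x_t)$ does not tend to $0$ in probability. $\square$

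*Remark 1* Let the error of one sample follow any non-zero centred sub-Gaussian law on $\mathbb R^2$, for example a finitely supported one. After a rotation, both coordinates have the same variance $\sigma^2$. By the central limit theorem, averages of $b_t\uparrow\infty$ fresh samples meet the noise hypotheses of Theorem 2 with $\sigma_t=\sigma/\sqrt{b_t}$. The exact condition is therefore $\sum\eta_t/b_t<\infty$. For instance, $\eta_t\asymp1/t$ with $b_t\asymp\log t$ fails. This does not conflict with [1], where all earlier samples are reused.

In Theorem 2 the problem depends on the schedule and the iterates escape to infinity. For a fixed batch size, both features can be removed. Write $x=(u,z,y)\in\mathbb C\times\mathbb C\times\mathbb R\cong\mathbb R^5$. Let $\vartheta$ equal $0$ on $[0,\frac14]$, equal $1$ on $[\frac12,\infty)$, and be affine in between. Define
$$F(x)=\tfrac12|u-z|^2,\qquad R(x)=\Lambda_0\big||u|-1\big|+\Lambda_0|y|^{3/2}\big(1+\epsilon_0\vartheta(|u|)H(\arg u,y)\big).\tag{22}$$
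The ratchet will turn $u$ around the unit circle, while $z$ trails behind it. Extra coordinates are also used to avoid stationary points in [4].

**Theorem 3** *The objective defined by (22) is locally Lipschitz and coercive, and all its stationary points are global minimizers. Let $\eta_t$ be non-increasing, with $\sum\eta_t=\infty$ and $\eta_t\log^3t\to0$. Run Euclidean SCOMID from any $x_1$ with $g_t=\nabla F(x_t)-\sigma\omega_t$, where the $\omega_t$ are independent standard Gaussian vectors.*

*(a) If $\sigma=0$, then $\Phi(x_t)\to\min\Phi=0$.*

*(b) If $0<\sigma\le1$, then a.s. $(x_t)$ is bounded and*
$$\liminf_{t\to\infty}\|\nabla_zF(x_t)\|\ge\delta_\sigma>0,$$
*where $\delta_\sigma$ depends only on $\sigma$. In particular, no accumulation point is Clarke stationary.*

*Proof* By (6), the second summand of $R$ is $0.02\Lambda_0$-Lipschitz in $u$, uniformly in $y$. It satisfies (7) with $U(y)=\Lambda_0y^{3/2}$. So $\Phi$ is locally Lipschitz, and coercivity is clear.

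At a Clarke stationary point, the $z$-derivative gives $z=u$, inequality (7) gives $y=0$, and the radial derivative gives $|u|\in\{0,1\}$. If $|u|=1$, then $\Phi=0$. Near the origin, $\Phi$ is $-\Lambda_0|u|$ plus a $C^1$ function with zero gradient at the origin, so $0\notin\partial\Phi(0)$. This proves the first assertion.

For (a), apply Theorem 1 from a time at which $\eta_t\le1/16$. The values converge, so the iterates are bounded, and a subsequence tends to a stationary point. Hence the limiting value is $0$.

For (b), write $\omega_t=(\omega_t^u,\omega_t^z,\zeta_t)$, $r_t=\sigma\eta_t$ and $d_t=u_t-z_t$. All statements below hold a.s. We have $r_t^2\|\omega_t\|^2=o(\eta_t)$, since $\|\omega_t\|^2=O(\log t)$. We use the following fact.

> (†) Let $(D_t)$ be negligible and $\varepsilon>0$. Suppose that $Y_{t+1}\le Y_t+o(1)$, and that $Y_{t+1}\le Y_t-\varepsilon\eta_t+D_t$ for all large $t$ with $Y_t>\ell$. Then $\limsup Y_t\le\ell$.

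Indeed, apply Lemma 2 with parameter $\varepsilon/(2\sigma)$. A stay above $\ell$ that begins at a large time $m$ must end, and during it $Y_t\le Y_m+Z_m$. Every later stay begins below $\ell+o(1)$, and $Z_m\to0$.

**Step 1: $\limsup|d_t|\le0.6\Lambda_0$.** The update reads
$$\bar u_t=u_t-\eta_td_t+r_t\omega_t^u,\qquad|u_{t+1}-\bar u_t|\le1.02\Lambda_0\eta_t,\qquad z_{t+1}=z_t+\eta_td_t+r_t\omega_t^z .\tag{23}$$
For $|d_t|>0.6\Lambda_0$, the inequality $|v+h|\le|v|+\langle h,v/|v|\rangle+|h|^2/(2|v|)$ gives
$$|d_{t+1}|\le(1-2\eta_t)|d_t|+1.02\Lambda_0\eta_t+r_t\langle\omega_t^u-\omega_t^z,d_t/|d_t|\rangle+o(\eta_t).$$
So (†) applies. In particular, $u_{t+1}-u_t\to0$.

**Step 2: $|u_t|\to1$ and $y_t\to0$.** For large $t$, optimality in $u$ gives
$$|u_{t+1}|\le|\bar u_t|-0.98\Lambda_0\eta_t\ \text{ if }|u_{t+1}|>1,\qquad|u_{t+1}|\ge|\bar u_t|+0.98\Lambda_0\eta_t\ \text{ if }|u_{t+1}|<1 .$$
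For $|u_{t+1}|\ge1/4$ this is the first-order condition. For $|u_{t+1}|<1/4$, the point $u_{t+1}$ locally minimizes $-\Lambda_0\eta_t|u|+\frac12|u-\bar u_t|^2$, which forces $|u_{t+1}|=|\bar u_t|+\Lambda_0\eta_t$.

Let $n_t=u_t/|u_t|$, with $n_t=1$ if $u_t=0$. The quantity $|\bar u_t|-|u_t|-r_t\langle\omega_t^u,n_t\rangle$ is at least $-\eta_t|d_t|$. When $|u_t|>1$, it is at most $\eta_t|d_t|+o(\eta_t)$. Put $Y_t=\big||u_t|-1\big|$ and fix $\ell>0$. For large $t$ with $Y_t>\ell$, the points $u_t$ and $u_{t+1}$ lie on the same side of the circle, so
$$Y_{t+1}\le Y_t-0.3\Lambda_0\eta_t+r_t\operatorname{sgn}(|u_t|-1)\langle\omega_t^u,n_t\rangle .$$
By (†), $|u_t|\to1$.

Similarly, (8) gives $|y_{t+1}|\le|\bar y_t|-\Lambda_0\eta_t|y_{t+1}|^{1/2}$. For large $t$ with $|y_t|>\ell$, it follows that
$$|y_{t+1}|\le|y_t|-\Lambda_0\eta_t\sqrt{\ell/2}+r_t\operatorname{sgn}(y_t)\zeta_t .$$
Thus $y_t\to0$, and the iterates are bounded.

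**Step 3: the angle.** Let $s_1=\arg u_1$, with $\arg0=0$. Let $\bar s_t$ be the value of $\arg\bar u_t$ nearest to $s_t$, and let $s_{t+1}$ be the value of $\arg u_{t+1}$ nearest to $\bar s_t$. Given $\mathcal F_t$, the variable $\xi_t=\langle\omega_t^u,ie^{is_t}\rangle$ is standard normal. Define $e_t$ by $\bar s_t=s_t+r_t(\xi_t+e_t)$. Expanding the argument of $\bar u_t$ and using $|u_t|\to1$ gives
$$r_t|e_t|\le2\eta_t|d_t|+o(\eta_t)(1+|\xi_t|).\tag{24}$$

Assumption 1(a) holds with $\Lambda=\Lambda_0/\sigma\ge\Lambda_0$, because $\eta_tU(a_t)=\Lambda r_t^2$ and $\eta_tU(y)/y^2\le\Lambda a_t$ for $y\ge a_t$. Assumption 1(c) holds by Lemma 4(a). On the circle $|u|=|u_{t+1}|$, the cost $\frac12|u-\bar u_t|^2$ equals a constant plus $|u_{t+1}||\bar u_t|(1-\cos\kappa)$, where $\kappa$ is the angle from $\bar u_t$. By Lemma 4(b), all but finitely many steps are regular. So Proposition 1 applies, and (9) gives $|\kappa_t|\le8\epsilon_0\Lambda_0\eta_t$ for large $t$.

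**Step 4: limit curves.** As in the differential inclusion method [2], interpolate $(u_n,z_n,s_n)$ linearly at the times $\tau_n=\sum_{t<n}\eta_t$. Shift time along any subsequence of $(\tau_n)$, and shift $s$ by multiples of $2\pi$ so that $s(0)\in[0,2\pi]$.

By Lemma 2, on bounded time windows the noise sums tend to $0$ and $\sum\eta_t|\xi_t|$ stays bounded. By (23), (24) and the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly on $\mathbb R$. By (18), the limit is a Lipschitz curve that satisfies, almost everywhere,
$$u=e^{is},\quad|\dot s|\le2\Lambda_0,\quad|u-z|\le\Lambda_0,\quad\dot z=u-z,\quad\dot s\ge c\sigma-2C|u-z|.\tag{25}$$
The set of Lipschitz curves satisfying (25) with $s(0)\in[0,2\pi]$ is compact under locally uniform convergence, and it depends only on $\sigma$.

Since $z$ is bounded, each such curve has
$$z(0)=\int_{-\infty}^0e^\tau u(\tau)\,d\tau .$$
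If $|z(0)|=1$, strict convexity of the disc forces $u$ to be constant on $(-\infty,0]$. On that half-line $z=u$ and $\dot s=0$, which contradicts the last inequality in (25). By compactness, $|z(0)|\le1-\delta_\sigma$ for all these curves, with some $\delta_\sigma>0$.

Hence $\limsup|z_t|\le1-\delta_\sigma$. Since $|u_t|\to1$ and $\nabla_zF=z-u$, part (b) follows. $\square$

*Remark 2* Theorem 3 covers every non-increasing sequence with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, as well as $\eta_t\asymp t^{-1/2}$. Taking $\sigma=b^{-1/2}$ covers every batch size $b$. By Sect. 2.2, $\liminf\|G_{\eta_t/2}(x_t,x_t^+)\|\ge\delta_\sigma$ a.s. So the bound $o(t^{2\epsilon})$ of [10] cannot be upgraded to asymptotic stationarity, even for unbiased noise. The iterates are bounded and there are at most two Clarke critical values. Stability and a Sard property therefore cannot replace the descent hypothesis in [6].

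**Corollary 2** *There is an absolute constant $\delta_1>0$ with the following property. For every $\sigma>0$, keep $F$ from (22) and replace $R$ by $\sigma^2R(\cdot/\sigma)$. With noise $\sigma\omega_t$, any starting point and any stepsizes as in Theorem 3, we have $\liminf\|\nabla_zF(x_t)\|\ge\delta_1\sigma$ a.s.*

*Proof* The sequence $x_t/\sigma$ is a run on (22) with noise level $1$. $\square$

*Remark 3* Xu, Jin and Yang [15] reach accuracy $\varepsilon$ for general $R$ with batches of order $\varepsilon^{-2}$. By Corollary 2, these decaying stepsizes cannot lower that order, however long the method is run.

## 5 Conclusions

For non-increasing schedules, $\sum\eta_t\sigma_t^2<\infty$ is exactly the condition under which the function values of SCOMID converge almost surely for all regularizers. Unbiasedness does not relax it. At a fixed batch size, a single locally Lipschitz regularizer prevents convergence to stationary points for all standard decaying stepsizes and all starting points. A guarantee for SCOMID in the generality of [10] must therefore either reduce the variance or assume more about $R$.

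The regularizers used here are worst-case constructions, and the constants are very small. Three questions remain open: whether the condition of Corollary 1 is still necessary among bounded runs with vanishing noise, whether Theorem 3 has an analogue for every fixed noise law, and whether it has one for every fixed mirror map.
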